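# Optimal Worst-Case Error for Reproducible Averaging of Time-Warped Random Curves

Claude

*Autonomous unpublished manuscript*

Short title. Limits of Curve Averaging.

## Abstract

An average of time-warped curves should resemble the curves, and it should stabilize as the sample grows. We show that these aims conflict and determine the order of the best compromise. The data are fully observed, bounded, continuous real curves. Each is an unknown time transformation of an amplitude function that lies within $\delta$ of a common mean in the supremum norm. Error is measured in that norm after optimal alignment, so a single observed curve has error at most $\delta$. An estimator is called reproducible if its values on two independent samples approach each other, uniformly over the model.

The smallest worst-case error of a reproducible estimator has order $\min(1,K\delta)$ for curves with at most $K$ monotone pieces, when $K\ge14$ and $\delta\le1/14$. It has order $\delta^{s/(s+1)}$, as $\delta\to0$, on a Hölder ball of any smoothness $s>0$. Both rates come from one formula involving the number of oscillations of each size. The lower bound is topological, applies to every estimator, and persists when warps and amplitudes are independent. The optimal order is attained by a functional convex average with a data-driven synchronizing map that uses neither the class nor $\delta$. For the elastic metric we prove a lower bound of order $\sqrt K\,\delta$, without a matching upper bound.

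**Key words:** Adaptation, curve registration, functional convex average, functional data analysis, minimax bias, modulus of variation, synchronization, warping, winding number.

## 1. Introduction

When the peaks of a sample of curves occur at different times, a pointwise average flattens them. Registration is meant to produce a more representative mean. Established approaches use landmarks (Kneip and Gasser 1992), iterated alignment to a template (Ramsay and Li 1998), dynamic time warping (Wang and Gasser 1999), pairwise comparisons (Tang and Müller 2008), or the elastic metric (Srivastava et al. 2011). Marron et al. (2015) give a review.

Liu and Müller (2004) represented each curve by a time component and an amplitude component and averaged the two separately. They proved a limit theorem for this functional convex average, assuming that the correct synchronizing map is known. Their simulations showed that a wrong map can cause a breakdown, and they asked how the map might be chosen from the data. Behind this lies a more basic question. If the correct synchronization is unknown, how representative can a mean be while still supporting inference?

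Existing answers concern particular estimators. Chakraborty and Panaretos (2021) proved identifiability for amplitude variation of rank one, gave counterexamples at higher rank, and bounded the asymptotic bias of their local variation method. Consistency and inconsistency of Fréchet means under deformations were studied by Bigot and Charlier (2011) and Devilliers et al. (2017). We know of no earlier result that determines the best attainable error over all stable averaging procedures.

Suppose that every amplitude function lies within $\delta$ of the mean. Non-identifiability then leaves an ambiguity of at most $2\delta$ in the mean shape, and one might expect a good average to have error of this order. We prove that this is false. For curves with $K$ monotone pieces, any estimator whose sampling variability is a small fraction of $\delta$ has worst-case error of order at least $\min(1,K\delta)$, whatever the sample size. Averaging can therefore be much less accurate than reporting one observed curve.

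We also show that functional convex averages attain the bound. In this worst-case sense, no method based on templates, landmarks or joint optimization improves on them by more than a constant factor.

Two classical ideas enter the proofs. The lower bound uses the impossibility of continuous averaging on a circle (Eckmann 1954; Chichilnisky 1980). Related topological obstructions occur for stable learning algorithms (Chase, Moran and Yehudayoff 2023) and for canonical forms (Dym, Lawrence and Siegel 2024). The new ingredient is a circle of curves of diameter $\delta$ that cannot be contracted within a much larger neighborhood. The upper bound follows Morse (1936) in parametrizing a curve by a weighted series of oscillation functionals. We build the series from the modulus of variation (Chanturiya 1974) and obtain a stability estimate of the right order.

Section 2 sets up the model. Section 3 describes the synchronizing maps and the circle of curves. The main results are in section 4, the elastic metric is treated in section 5, and section 6 discusses their scope. All proofs are in the Appendix.

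## 2. Time Warping Model with Unknown Synchronization

**2.1 Model and Shape Distance.** Write $\|\cdot\|$ for the supremum norm on $C[0,1]$. A *warp* is an increasing homeomorphism of $[0,1]$. We observe i.i.d. copies $\tilde Y_1,\dots,\tilde Y_n$ of
$$\tilde Y=Y\circ X^{-1},$$
where $X$ is a random warp and $Y$ is a random continuous function. They may be dependent. With $\mu_X=EX$ and $\mu_Y=EY$, the functional convex mean is $E_\oplus\tilde Y=\mu_Y\circ\mu_X^{-1}$.

Shapes are compared by the pseudometric
$$d(f,g)=\inf_{h\text{ a warp}}\|f-g\circ h\|.$$
Note that $d(E_\oplus\tilde Y,\mu_Y)=0$. For a class $\mathcal C$ of functions bounded by one and $0<\delta\le1$, let $\mathcal P(\mathcal C,\delta)$ consist of the laws of $(X,Y)$ satisfying:

(M1) $Y\in\mathcal C$ almost surely.

(M2) $\|Y-\mu_Y\|\le\delta$ almost surely.

**2.2 Error and Sampling Variability.** An estimator $T_n$ is a measurable, possibly randomized, function of the sample with values in $C[0,1]$. Let $T_n'$ be an independent replicate. Define
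$$R(T_n)=\sup_{\mathcal P(\mathcal C,\delta)}E\,d(T_n,\mu_Y),\qquad V(T_n)=\sup_{\mathcal P(\mathcal C,\delta)}E\,d(T_n,T_n').$$
The estimator $\tilde Y_1$ has $R\le\delta$ and $V\le2\delta$.

A sequence $(T_n)$ is *reproducible* if $V(T_n)\to0$. No rate is required. Our object is
$$R^*(\mathcal C,\delta)=\inf_{(T_n)\text{ reproducible}}\ \limsup_{n\to\infty}R(T_n).$$

**2.3 Swing Counts.** For $c>0$, let $N_f(c)$ be the largest number of successive non-overlapping intervals over which the increments of $f$ alternate in sign and exceed $c$ in absolute value. This number is finite and is unchanged by warping. For a nonincreasing function $\mathcal N:(0,\infty)\to[1,\infty)$, put
$$\mathcal C(\mathcal N)=\{f\in C[0,1]:\ \|f\|\le1,\ N_f(c)\le\mathcal N(c)\text{ for all }c>0\}$$
and
$$\omega=\sup\{h\in(0,1]:\ h\le\delta\,\mathcal N(h)\}.\tag{1}$$
Then $\omega\ge\delta$. For $\mathcal N\equiv K$ we have $\omega=\min(1,K\delta)$.

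## 3. Synchronizing Maps and a Circle of Curves

**3.1 Synchronizing Maps.** For $k\ge1$ let
$$v_k(f;x)=\sup\Big\{\sum_{i=1}^k|f(u_i')-f(u_i)|:\ 0\le u_1\le u_1'\le\dots\le u_k\le u_k'\le x\Big\},$$
and set $v_0=0$. For a probability vector $\pi=(\pi_k)_{k\ge1}$ with infinite support, define
$$\Lambda_f(x)=\sum_{k\ge1}\frac{\pi_k}{k}\,v_k(f;x),\qquad W(r)=\sum_{k>r}\frac{\pi_k}{k}.\tag{2}$$
The synchronizing map of a nonconstant $f$ is $\varphi_f=\Lambda_f/\Lambda_f(1)$. The synchronized curve is
$$Sf(t)=f(x)\quad\text{for any }x\text{ with }\Lambda_f(x)=t\Lambda_f(1).$$
If $f$ is constant on no interval, then $\varphi_f$ is a warp and $Sf=f\circ\varphi_f^{-1}$.

**Theorem 3.1** *For every $f\in C[0,1]$, the function $Sf$ is well defined and continuous, and $d(Sf,f)=0$. For all $f,g\in C[0,1]$ and $c>0$,*
$$\|Sf-Sg\|\le c+\Big(1+\frac4{W(N_f(c))}\Big)d(f,g).\tag{3}$$

The amplitude component of the functional convex average is
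$$\bar Y_n=\frac1n\sum_{i=1}^nS\tilde Y_i.$$
Transforming back by the averaged time component does not change shape, so results for $d$ are stated for $\bar Y_n$.

We use two kinds of weights. The vector $\pi^0$ puts mass $1/\{(l+1)(l+2)\}$ at $k=2^l$, $l\ge0$. For real $a\ge1$, the vector $\pi^{(a)}$ is the equal mixture of $\pi^0$ and the law of $\lfloor a+U\rfloor$, where $U$ is uniform on $[0,1]$.

**3.2 A Circle of Pulse Trains.** Fix an integer $J\ge2$ and a height $H>0$. Let $b\ge0$ be smooth and unimodal, with support $[0,1]$ and maximum one. For $1\le m\le J$, define the trapezoidal envelope
$$a_m(u)=\min\{1,\ u_+/m,\ (3J-u)_+/m\}$$
and the curves
$$f_{m,\theta}(x)=H\sum_{j\in\mathbb Z}a_m(j+\theta)\,b(12Jx-3J-j-\theta).\tag{4}$$
As $\theta$ increases, the pulses travel under a fixed envelope. After one period each pulse has taken its neighbor's place, so $f_{m,\theta+1}=f_{m,\theta}$.

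Take $m=J$. Over a period, the height of each pulse changes by at most $H/J$. The whole circle of curves therefore has $d$-diameter at most $H/J$. We will show that a continuous phase can nevertheless be assigned to every curve within $H/12$ of this circle. A stable average must then leave a neighborhood of radius comparable to $H$ for some population. This is the source of the amplification factor $J$.

## 4. The Optimal Error of Averaging

**4.1 A Lower Bound for All Estimators.**

**Theorem 4.1** *Let $\mathcal C=\mathcal C(\mathcal N)$ and suppose $\omega\ge14\delta$. For every $n$ and every estimator $T_n$, there is a law $P\in\mathcal P(\mathcal C,\delta)$ such that*
$$P\{d(T_n,\mu_Y)\ge\omega/168\}>\tfrac16\qquad\text{or}\qquad P\{d(T_n,T_n')\ge\delta/24\}>\tfrac16 .\tag{5}$$
*The law can be chosen with $X$ and $Y$ infinitely differentiable. One may also require either that $1/2\le X'\le2$, or that $X$ and $Y$ be independent.*

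The estimator may know $\mathcal C$ and $\delta$, and it need not be continuous or invariant under warping. The second threshold has the right order, since $d(\tilde Y_1,\tilde Y_1')\le2\delta$.

The conflict cannot be removed by adopting another definition of the population mean.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, let $\beta(P)$ be any curve-valued functional of the law of $\tilde Y$. Suppose that there are estimators $T_n$ and numbers $r_n\to0$ with $P\{d(T_n,\beta(P))\le r_n\}\ge0.95$ for all $P\in\mathcal P(\mathcal C,\delta)$. Then*
$$\sup_{P\in\mathcal P(\mathcal C,\delta)} d(\beta(P),\mu_Y)\ge\omega/168 .$$

For example, any minimizer of $f\mapsto E\,d^2(f,\tilde Y)$ is within $2\delta$ of $\mu_Y$. When $\omega>336\delta$, no selection of such Fréchet means admits shrinking confidence balls that are valid throughout the model.

**4.2 Optimality of Functional Convex Averages.**

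**Theorem 4.2** *Let $\mathcal C=\mathcal C(\mathcal N)$, $0<\delta\le1$ and $a=\lceil2\omega/\delta\rceil$. The following hold for every law in $\mathcal P(\mathcal C,\delta)$ and every $n$.*

*(a) With $\pi=\pi^{(a)}$, we have $d(\bar Y_n,\mu_Y)\le27\omega$ almost surely.*

*(b) With $\pi=\pi^0$, we have $d(\bar Y_n,\mu_Y)\le17\omega\{4+\log_2(\omega/\delta)\}^2$ almost surely.*

*(c) In both cases $V(\bar Y_n)\to0$. If $\mathcal N(c)=O(c^{-p})$ as $c\to0$ for some $p\ge0$, then $V(\bar Y_n)=O(n^{-1/2})$.*

*(d) Let $\pi=\pi^{(a)}$. If $X$ and $Y$ are independent and $Y$ is almost surely constant on no interval, then the population version also recovers timing:*
$$\big\|(ES\tilde Y)\circ(E\varphi_{\tilde Y}^{-1})^{-1}-E_\oplus\tilde Y\big\|\le53\omega .$$

Theorems 4.1 and 4.2 give our main conclusion:
$$\frac{\omega}{1008}\le R^*(\mathcal C(\mathcal N),\delta)\le27\omega\qquad\text{whenever }\omega\ge14\delta.\tag{6}$$

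The logarithmic factor in (b) can be removed by choosing the map from the data. Let $c_k(f)=\inf\{c>0:N_f(c)<k\}$, and define
$$\bar c_k=\frac1n\sum_ic_k(\tilde Y_i),\qquad \hat D=\frac1{n^2}\sum_{i,j}d(\tilde Y_i,\tilde Y_j)+n^{-1/8},\qquad \hat a=\min_{k\ge1}\Big\{k+\frac{\bar c_k}{\hat D}\Big\}.\tag{7}$$
Let $\hat Y_n$ be the average $\bar Y_n$ computed with $\pi=\pi^{(\hat a)}$. It uses neither $\mathcal N$ nor $\delta$.

**Theorem 4.3** *For every $\mathcal N$ and $0<\delta\le1$, the sequence $(\hat Y_n)$ is reproducible on $\mathcal P(\mathcal C(\mathcal N),\delta)$. Under every law in this model, $d(\hat Y_n,\mu_Y)\le200\omega$ almost surely once $n\ge\delta^{-8}$.*

**4.3 Rates for Standard Classes.** Let $\mathcal C_K$ contain the continuous functions bounded by one with at most $K$ monotone pieces. For $s,L>0$ and $r=\lceil s\rceil-1$, let $\mathcal H^s(L)$ contain the functions bounded by one with $|f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{s-r}$.

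**Corollary 4.2** *(a) For $K\ge14$ and $\delta\le1/14$, with absolute constants,*
$$R^*(\mathcal C_K,\delta)\asymp\min(1,K\delta).$$
*This order is also attained by synchronizing with normalized cumulative total variation.*

*(b) For fixed $s,L>0$, as $\delta\to0$,*
$$R^*(\mathcal H^s(L),\delta)\asymp\delta^{s/(s+1)}.$$

The map in (a) is the area-under-the-curve rule of Liu and Müller applied to the derivative. It is also the local variation map of Chakraborty and Panaretos. On $\mathcal C_K$, this simple rule has the optimal order among all reproducible methods.

## 5. A Lower Bound for the Elastic Metric

For absolutely continuous $f$, let $q_f=\operatorname{sgn}(f')|f'|^{1/2}$. The elastic distance is
$$d_E(f,g)=\inf_h\|q_f-q_{g\circ h}\|_2,$$
where $h$ ranges over absolutely continuous warps with absolutely continuous inverses. Amplification also occurs when both variation and error are measured by $d_E$.

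**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let $K\ge16$, $\delta>0$ and $n\ge1$, and let $T_n$ be any estimator with absolutely continuous values. There are a template $\mu$ and a law of $\tilde Y$, with all curves having at most $K$ monotone pieces and $d_E(\tilde Y,\mu)\le\delta$ almost surely, such that*
$$P\{d_E(T_n,\mu)\ge c\sqrt K\,\delta\}>\tfrac15\qquad\text{or}\qquad P\{d_E(T_n,T_n')\ge c\delta\}>\tfrac15 .$$

In this theorem the curves are not required to be bounded by one.

## 6. Discussion and Conclusions

Formula (1) has a direct interpretation. If there may be $N$ oscillations of size $h$, reproducible averaging can be guaranteed to retain them when the amplitude variation is small compared with $h/N$. For large $N$, variation that is merely small compared with $h$ is not enough.

These are worst-case statements. The difficult populations consist of many similar peaks under a slowly varying envelope. A population with a few distinguishable landmarks may behave much better. The law in Theorem 4.1 may depend on $n$, so the theorem does not exclude convergence that is not uniform over the model.

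The constants have not been optimized, and we report no numerical experiments. We have not determined the exact order for the elastic metric, or the best convergence rate for an adaptive rule.

## APPENDIX

Write $\operatorname{osc}_If=\max_If-\min_If$. Since $|v_k(f;x)-v_k(g;x)|\le2k\|f-g\|$,
$$\|\Lambda_f-\Lambda_g\|\le2\|f-g\|.\tag{8}$$
Applying (8) to the stopped functions $f(\cdot\wedge x)$ shows that $\Lambda_f$ is continuous, and constant wherever $f$ is constant. It is nondecreasing and starts at zero.

**Lemma A.1** *For $x<y$ and $c>0$,*
$$\operatorname{osc}_{[x,y]}f\le c+\frac{\Lambda_f(y)-\Lambda_f(x)}{W(N_f(c))}.\tag{9}$$

*Proof.* Let $k>N_f(c)$. We first show that $v_{k-1}(f;x)\ge v_k(f;x)-c$. Take any $k$ successive intervals in $[0,x]$. If one increment has absolute value at most $c$, delete that interval.

Otherwise, look for two consecutive increments of the same sign such that the increment over the gap between them is not both of opposite sign and larger than $c$ in absolute value. Merging those two intervals loses at most $c$. Such a pair must exist. If it did not, inserting the gaps between consecutive increments of equal sign would give at least $k$ alternating increments exceeding $c$.

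Adding one interval inside $[x,y]$ now gives
$$v_k(f;y)\ge v_{k-1}(f;x)+\operatorname{osc}_{[x,y]}f\ge v_k(f;x)+\operatorname{osc}_{[x,y]}f-c.$$
Multiply by $\pi_k/k$ and sum over $k>N_f(c)$. The remaining terms of $\Lambda_f$ are nondecreasing. ∎

*Proof of Theorem 3.1.* By (9), $f$ is constant on each level set of $\Lambda_f$, so $Sf$ is well defined. Also
$$|Sf(t)-Sf(t')|\le c+\frac{\Lambda_f(1)|t-t'|}{W(N_f(c))}\qquad\text{for all }c>0,\tag{10}$$
so $Sf$ is continuous. For nonconstant $f$ we have $f=Sf\circ\varphi_f$, and $\varphi_f$ is a uniform limit of warps. Hence $d(Sf,f)=0$, which is trivial for constant $f$.

For a warp $h$ we have $\Lambda_{g\circ h}=\Lambda_g\circ h$, and so $S(g\circ h)=Sg$. It therefore suffices to prove (3) with $\epsilon=\|f-g\|$ in place of $d(f,g)$. Choose $x,y$ with $\Lambda_f(x)=t\Lambda_f(1)$ and $\Lambda_g(y)=t\Lambda_g(1)$. By (8), $|\Lambda_f(x)-\Lambda_f(y)|\le4\epsilon$. By (9),
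$$|f(x)-g(y)|\le c+4\epsilon/W(N_f(c))+\epsilon.\qquad∎$$

We next construct the phase used in the lower bounds. Fix $J\ge2$ and $H>0$. A *train* is a continuous function $f\ge0$ for which there are successive non-overlapping closed intervals $I_{-1},\dots,I_{3J-1}$, possibly single points, such that:

- $f$ vanishes outside their interiors;
- on $I_j$, the function $f$ is nondecreasing and then nonincreasing, with maximum $H\alpha_j$;
- $\alpha_{-1}\le\alpha_0\le\dots\le\alpha_J=1$.

Let $\mathcal U$ be the set of continuous $g$ with $\|g-f\|<H/12$ for some train $f$. This set is open and invariant under warping. Put $\kappa(y)=\min\{1,(2y-\frac12)_+\}$. This function is 2-Lipschitz, vanishes for $y\le1/4$, and equals one for $y\ge3/4$.

For $g\in\mathcal U$, consider the components $A$ of $\{g>H/12\}$ that precede the first component whose maximum exceeds $11H/12$. Define
$$\Theta(g)=\sum_A\kappa(\max\nolimits_Ag/H),\qquad \zeta(g)=e^{2\pi i\Theta(g)}.$$
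By uniform continuity, only finitely many components have maximum above $H/4$. At least one has maximum above $11H/12$, since $\alpha_J=1$. Set $\zeta=0$ outside $\mathcal U$. The function $\zeta$ is invariant under warping and does not depend on a choice of train.

**Lemma A.2** *If $f$ is a train and $\|g-f\|<H/12$, then*
$$\Theta(g)\equiv\sum_{j=-1}^{J-1}\kappa(\max\nolimits_{I_j}g/H)\pmod 1.\tag{11}$$
*In particular, $\zeta$ is continuous on $\mathcal U$ and measurable on $C[0,1]$.*

*Proof.* Where $f=0$ we have $g<H/12$, so every component lies in one $I_j$. No $I_j$ contains two components with maxima above $H/4$. Otherwise $f$ would exceed $H/6$ at both maxima and be less than $H/6$ somewhere between them, contradicting unimodality.

Let $I_{j_0}$ contain the first component with maximum above $11H/12$. Then $j_0\le J$ and $\Theta(g)=\sum_{j<j_0}\kappa(\max_{I_j}g/H)$. For $j_0\le j<J$ we have $\alpha_j\ge\alpha_{j_0}>5/6$, so $\max_{I_j}g>3H/4$. Each remaining term of (11) thus equals one. ∎

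Let $\eta=1/(48J)$. For $m\in[1,J]$ and $\theta\in[0,1]$, let $\nu_{m,\theta}$ be the law of $(m,\theta+\eta U)$. Call a law on $[1,J]\times[0,2]$ *admissible* if it is one of the following:

(i) a mixture of $\nu_{m,\theta}$ and $\nu_{m',\theta}$ with $|m-m'|\le\eta$;

(ii) any law on $\{J\}\times[0,1)$.

The envelope $a_m(u)$ is $(1/m)$-Lipschitz in $u$ and 1-Lipschitz in $m$. Hence any two parameters in the support of an admissible law satisfy
$$|a_m(j+\theta)-a_{m'}(j+\theta')|\le1/J\ \text{ for all }j,\qquad|\theta-\theta'|\le1.\tag{12}$$

**Lemma A.3** *Suppose that each observation is generated, by a fixed rule, from an independent draw of $(m,\theta\bmod1)$ with $(m,\theta)\sim\nu$. Let $\xi$ be a complex statistic of $n$ observations with $|\xi|\le1$, and put $z(\nu)=E_\nu\xi$. Suppose that a continuous function $\gamma$, with $\gamma(0)=0$ and $\gamma(1)=1$, satisfies*
$$\operatorname{Re}\{z(\nu_{1,\theta})e^{-2\pi i\gamma(\theta)}\}>0,\qquad0\le\theta\le1.\tag{13}$$
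*Then $z(\nu)=0$ for some admissible $\nu$.*

*Proof.* The function $z$ is continuous in total variation and depends only on the law of $(m,\theta\bmod1)$. Therefore $\theta\mapsto z(\nu_{m,\theta})$ is a closed loop for each $m$. By (13), the loop at $m=1$ has winding number one about zero.

Suppose that $z$ vanishes at no admissible law. Mixtures of type (i) give homotopies in $\mathbb C\setminus\{0\}$ between the loops at nearby values of $m$. After finitely many steps, the loop at $m=J$ also has winding number one.

Now reduce $\theta$ modulo one in $\nu_{J,\theta}$, and mix with the point mass at $(J,0)$. These mixtures are of type (ii). They contract the loop to a point without meeting zero, which is a contradiction. ∎

For $\theta\in[0,2]$, define the amplitude functions
$$Y_{m,\theta}(t)=H\sum_{j=-1}^{3J-1}a_m(j+\theta)\,b(12Jt-3J-j).\tag{14}$$

**Lemma A.4** *Let $H=J\delta$, and suppose that $\mathcal C$ contains all functions (14). Then the conclusions of Theorem 4.1 hold with $H/16$ in place of $\omega/168$.*

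*Proof.* The functions (14) are supported in $[1/5,1/2]$. Choose a smooth $\chi:[0,1]\to[0,1]$ that vanishes at both endpoints, equals one on $[1/5,3/5]$, and has $|\chi'|\le6$. Let $\Phi_\theta$ be the flow of the vector field $\chi/(12J)$. For $0\le\theta\le2$, this flow translates $[1/5,1/2]$ by $\theta/(12J)$, and $e^{-1/2}\le\Phi_\theta'\le e^{1/2}$. Thus $Y_{m,\theta}\circ\Phi_\theta^{-1}=f_{m,\theta}$, which is periodic in $\theta$.

For admissible $\nu$, take $(X,Y)=(\Phi_\theta,Y_{m,\theta})$ with $(m,\theta)\sim\nu$. By (12), $\|Y-\mu_Y\|\le H/J=\delta$, so this law belongs to the model. The functions (14) are trains with the same intervals and pulse shape, so $\mu_Y$ is a train too.

Put $\epsilon=H/\{16(J+1)\}$, so that $\delta/24\le\epsilon\le H/48$. Suppose that for every admissible $\nu$,
$$P\{d(T_n,\mu_Y)\ge H/16\}\le\tfrac15,\qquad P\{d(T_n,T_n')\ge\epsilon\}\le\tfrac15.\tag{15}$$
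We derive a contradiction from Lemma A.3 with $\xi=\zeta(T_n)$.

With probability at least $3/5$, neither event in (15) occurs. We can then warp $T_n$ and $T_n'$ into functions $g$ and $\tilde g$ with $\|g-\mu_Y\|<H/16$ and $\|g-\tilde g\|<\epsilon$. Both are at distance less than $H/12$ from $\mu_Y$. By (11), their phases differ modulo one by at most $2(J+1)\epsilon/H=1/8$. Independence of the replicates gives
$$|z(\nu)|^2=E\operatorname{Re}\{\zeta(T_n)\overline{\zeta(T_n')}\}\ge\tfrac35\cos(\pi/4)-\tfrac25>0.\tag{16}$$

Under $\nu_{1,\theta}$, the heights of $\mu_Y$ satisfy $\alpha_{-1}\le\eta$, $|\alpha_0-\theta|\le\eta$ and $\alpha_1=\dots=\alpha_J=1$. If $d(T_n,\mu_Y)<H/16$, only the term $j=0$ in (11) can be nonintegral. That term is within $2(1/16+\eta)\le1/6$ of $\kappa(\theta)$. Hence
$$\operatorname{Re}\{z(\nu_{1,\theta})e^{-2\pi i\kappa(\theta)}\}\ge\tfrac45\cos(\pi/3)-\tfrac15>0.\tag{17}$$
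Inequalities (16) and (17) contradict Lemma A.3. This proves the assertion with $1/2\le X'\le2$, and with $1/5$ in place of $1/6$.

For independent warps we use an almost invariant distribution on the flow, as in the Hunt–Stein argument. Let $Z$ be uniform on $[0,120n]$ and independent of $(m,\theta)$. The preceding proof applies unchanged to $X=\Phi_{\theta+Z}$, because the observed curve is then $f_{m,\theta}\circ\Phi_Z^{-1}$.

In the resulting law, replace $X$ by $\Phi_Z$, which is independent of $Y$. This leaves $\mu_Y$ unchanged. It changes the law of one observation by at most $2/(120n)$ in total variation, and the law of both samples by at most $1/30$. Finally, $1/5-1/30=1/6$. ∎

*Proof of Theorem 4.1.* By (1) and monotonicity, $\mathcal N(c)\ge\omega/\delta$ for every $c<\omega$. Take $J=\lfloor\omega/(7\delta)\rfloor\ge2$ and $H=J\delta$. Then $2\omega/21\le H\le\omega/7$.

A function (14) has at most $6J+2\le7J$ monotone pieces, and no increment exceeding $H$. It therefore belongs to $\mathcal C(\mathcal N)$. Since $H/16\ge\omega/168$, Lemma A.4 gives the result. ∎

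*Proof of Corollary 4.1.* Suppose the supremum is less than $\omega/168$. For large $n$ and all $P$, the two probabilities in (5) are then at most $0.05$ and $0.1$. This contradicts Theorem 4.1. ∎

*Proof of Theorem 4.2.* The bounds in (a), (b) and (d) are trivial if $\omega\ge1/2$, since all curves are bounded by one. For those parts assume $\omega<1/2$. Then (1) gives
$$\mathcal N(2\omega)<2\omega/\delta\le a\le3\omega/\delta.\tag{18}$$
Apply (3) with $f=\tilde Y_i$, $g=\mu_Y$ and $c=2\omega$, and average over $i$:
$$d(\bar Y_n,\mu_Y)\le\|\bar Y_n-S\mu_Y\|\le3\omega+\frac{4\delta}{W(\mathcal N(2\omega))}.$$

(a) Here $W(\mathcal N(2\omega))\ge1/(2a)$, so the last term is at most $24\omega$.

(b) Write $W_0$ for the function $W$ of $\pi^0$. For $r\ge1$, the power of two in $(r,2r]$ gives
$$W_0(r)\ge\{2r(3+\log_2r)^2\}^{-1}.\tag{19}$$
Take $r=2\omega/\delta$.

(c) Let $\pi\ge\pi^0/2$ and $f\in\mathcal C(\mathcal N)$. Since $\Lambda_f(1)\le2$, inequality (10) gives
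$$|Sf(t)-Sf(t')|\le c+4|t-t'|/W_0(\mathcal N(c)).\tag{20}$$
The synchronized curves are therefore bounded and equicontinuous. Approximation on a finite grid yields
$$\sup_{\pi\ge\pi^0/2}\ \sup_{\mathcal P(\mathcal C,\delta)}E\|\bar Y_n-ES\tilde Y\|\to0,\tag{21}$$
and hence $V(\bar Y_n)\to0$.

If $\mathcal N(c)=O(c^{-p})$, then (19) and (20) give a uniform Hölder bound with exponent $\rho=1/(2p+1)$. At dyadic level $l$, the function $\bar Y_n-ES\tilde Y$ has $2^l$ increments. By Hoeffding's maximal inequality, the expected largest absolute increment is $O(2^{-\rho l}\sqrt{(l+1)/n})$. Summing over $l$ and adding the contribution at $t=0$ gives $O(n^{-1/2})$.

(d) Fix $t$, put $\tau=\varphi_Y^{-1}(t)$, and consider the closed interval
$$I=\{u:\ |\Lambda_{\mu_Y}(u)-t\Lambda_{\mu_Y}(1)|\le4\delta\}.$$
By (8), $\tau\in I$ almost surely. Independence gives $E\varphi_{\tilde Y}^{-1}(t)=EX(\tau)=E\mu_X(\tau)$. This equals $\mu_X(u)$ for some $u\in I$.

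At the time $\mu_X(u)$, the two curves in (d) have values $EY(\tau)$ and $\mu_Y(u)$. These differ by at most $\delta+\operatorname{osc}_I\mu_Y$. By (M1) and (M2), $N_{\mu_Y}(2\omega+2\delta)\le\mathcal N(2\omega)<a$. Hence (9) gives
$$\delta+\operatorname{osc}_I\mu_Y\le3\delta+2\omega+16a\delta\le53\omega .$$
As $t$ varies, these times cover $[0,1]$. ∎

*Proof of Theorem 4.3.* For the error bound we may assume $\omega<1/2$. When $n\ge\delta^{-8}$ we have $\hat D\le3\delta$. Taking $k=a$ in (7), with $a$ as in (18), gives
$$\hat a\hat D\le a\hat D+2\omega\le11\omega .$$
Let $k_0$ attain the minimum in (7). Then $k_0\le\lfloor\hat a\rfloor$ and $\bar c_{k_0}\le\hat a\hat D$. For $c>c_{k_0}(\tilde Y_i)$ we have $N_{\tilde Y_i}(c)<k_0$. Therefore $W(N_{\tilde Y_i}(c))\ge1/(2\lceil\hat a\rceil)\ge1/(4\hat a)$. By (3),
$$d(\hat Y_n,\mu_Y)\le\delta+\|\hat Y_n-S\tilde Y_i\|\le\delta+c_{k_0}(\tilde Y_i)+\frac{17\hat a}{n}\sum_jd(\tilde Y_i,\tilde Y_j).$$
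Averaging over $i$ bounds the error by $\delta+18\hat a\hat D\le200\omega$.

For reproducibility, note that $c_k(f)=\int_0^2\mathbf 1\{N_f(c)\ge k\}\,dc$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied for each $c$, gives $E\sup_k|\bar c_k-E\bar c_k|=O(n^{-1/2})$. Changing one observation changes $\hat D$ by at most $4/n$, so $\operatorname{var}(\hat D)=O(1/n)$. With primes denoting a second sample,
$$|\hat a-\hat a'|\le n^{1/8}\sup_k|\bar c_k-\bar c_k'|+2n^{1/4}|\hat D-\hat D'|.$$
Consequently $E|\hat a-a^\dagger|=O(n^{-1/4})$, uniformly over the model, where $a^\dagger=E\hat a$.

We have $\|\pi^{(\hat a)}-\pi^{(a^\dagger)}\|_1\le|\hat a-a^\dagger|$ and $v_k/k\le2$. The two versions of $\Lambda_f$ thus differ by at most $2|\hat a-a^\dagger|$. As in the proof of (3), the two versions of $Sf$ differ by at most
$$c+8|\hat a-a^\dagger|/W_0(\mathcal N(c)),$$
for every $c>0$ and $f\in\mathcal C(\mathcal N)$. The expected distance between $\hat Y_n$ and the average with the nonrandom weights $\pi^{(a^\dagger)}$ therefore tends to zero uniformly. Apply (21) to the latter average. ∎

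*Proof of Corollary 4.2.* (a) The class $\mathcal C_K$ is contained in $\mathcal C(\mathcal N)$ for $\mathcal N\equiv K$, and it contains the functions used to prove Theorem 4.1. Thus (6) holds for it.

On $\mathcal C_K$, the function $v_K(f;\cdot)$ is the cumulative total variation. Its increments bound oscillations, and it is $2K$-Lipschitz in $f$. The proof of (3) gives $\|Sf-Sg\|\le(1+4K)d(f,g)$ for this synchronization. Comparing the average with $S\tilde Y_1$ bounds its error by $\min\{2,(3+8K)\delta\}$. The synchronized curves are $2K$-Lipschitz, which gives reproducibility as in (21).

(b) Divide $[0,1]$ into $k=\lceil(2L/c)^{1/s}\rceil$ equal cells. On each cell, $f\in\mathcal H^s(L)$ is within $c/2$ of a polynomial of degree at most $r$. In an alternating family of increments exceeding $c$, at most $r$ intervals therefore lie within any one cell. At most $k-1$ intervals cross cell boundaries. Hence $N_f(c)\le(r+1)\lceil(2L/c)^{1/s}\rceil$, which gives $\omega=O(\delta^{s/(s+1)})$. Theorem 4.2 supplies the upper bound.

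For $H=J\delta$, the functions (14) have Hölder seminorm at most $C_s\delta J^{s+1}$. Take $J=\lfloor\{L/(C_s\delta)\}^{1/(s+1)}\rfloor$. For small $\delta$ we have $J\ge2$ and $H\le1$, and Lemma A.4 gives the lower bound. ∎

*Proof of Theorem 5.1.* Let $J=\lfloor K/8\rfloor$ and $H=J\delta^2/6$. For $\theta\in[0,2]$, let $F_{m,\theta}$ be the curve on $[0,1]$ that starts at zero and makes the following moves at constant speed:

- a rise of $4H(J+\theta)$;
- for $j=-1,\dots,3J-1$, a fall of $Ha_m(j+\theta)^2$ followed by a rise of $4H$;
- a final rise of $4H(J+2-\theta)$.

It has at most $6J+3\le K$ monotone pieces. Since $a_m$ vanishes outside $(0,3J)$, we have $F_{m,\theta+1}=F_{m,\theta}$ for $\theta\in[0,1]$.

For admissible $\nu$, observe $F_{m,\theta}$ with $(m,\theta)\sim\nu$. Let $\mu$ be one of the curves with parameter in the support, choosing $\mu=F_{1,\theta}$ for $\nu_{1,\theta}$. Matching corresponding moves, of lengths $\ell$ and $\ell'$, bounds $d_E^2$ by $\sum(\sqrt\ell-\sqrt{\ell'})^2$. Zero lengths are covered by a limit. By (12),
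$$d_E^2(\tilde Y,\mu)\le(3J+1)H/J^2+2H/J\le\delta^2.$$

Define the drawdown $Dg(x)=\max_{u\le x}\{g(u)-g(x)\}$. It commutes with warping. The function $D\mu$ is a train with heights $\alpha_j=a_m(j+\theta)^2$. We will apply Lemma A.3 to $\xi=\zeta(DT_n)$.

Suppose that $\|q_g-q_\mu\|_2<\lambda\sqrt H$, with $\lambda\le1/120$. We have $|g'-\mu'|\le|q_g-q_\mu|(|q_g|+|q_\mu|)$. On any interval where $\mu$ has variation at most $20H$, the Cauchy–Schwarz inequality therefore gives $\int|g'-\mu'|<10\lambda H$.

Consider an interval where $\mu$ has variation $vH$, with $10\le v\le20$. It meets at most $1+v/4$ falls, so $\mu$ gains at least $(v/2-2)H\ge3H$ over it. Thus $g$ also has positive increment there. By subdivision, the same holds on every interval with $\mu$-variation at least $10H$. In the definitions of $Dg(x)$ and $D\mu(x)$, we may therefore restrict $[u,x]$ to have $\mu$-variation at most $10H$. It follows that
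$$\|Dg-D\mu\|<10\lambda H\le H/12.\tag{22}$$

Let $\tilde g$ be another such function. Extend each pulse interval $I_j$ of $D\mu$ to the left by $\mu$-variation $10H$, stopping at zero, and call the result $I_j^+$. Each $I_j^+$ has $\mu$-variation at most $12H$, and successive pulses start at least $4H$ apart in variation. Every point therefore lies in at most four of these intervals. The total variation of $\mu$ is at most $30JH$, so $\|q_g\|_2$ and $\|q_{\tilde g}\|_2$ are at most $6\sqrt{JH}$. Hence
$$\sum_j\Big|\max_{I_j}Dg-\max_{I_j}D\tilde g\Big|\le\sum_j\int_{I_j^+}|g'-\tilde g'|\le48\sqrt{JH}\,\|q_g-q_{\tilde g}\|_2.\tag{23}$$

Suppose that, for all admissible $\nu$, each of the events
$$d_E(T_n,\mu)\ge\sqrt H/160,\qquad d_E(T_n,T_n')\ge\sqrt{H/J}/768$$
has probability at most $1/5$. A common warp preserves $\|q_g-q_{\tilde g}\|_2$, and $1/160+1/768<1/120$. When neither event occurs, (22) and (23) therefore apply to suitable warped versions of both estimates. By (11), the phases of their drawdowns differ modulo one by at most $1/8$. This gives (16).

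Under $\nu_{1,\theta}$, when the first event does not occur, (22) gives $d(DT_n,D\mu)<H/16$. The phase of $DT_n$ is then within $1/8$ of $\kappa(\theta^2)$ modulo one. As in (17), condition (13) holds with $\gamma(\theta)=\kappa(\theta^2)$. This contradicts Lemma A.3.

Finally, $\sqrt H=\delta\sqrt{J/6}$, $\sqrt{H/J}=\delta/\sqrt6$ and $J\ge K/12$, which gives the stated thresholds. ∎
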